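# Feature learning defeats the curse of dimensionality, but locality still sets the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional kernel with filter size $s$ is predicted to learn a local Gaussian teacher, of filter size $t\le s$ and smoothness $\alpha$, with learning curve exponent $\beta=\alpha/s$. We determine the exponent when the filters are trained. For one-hidden-layer ReLU networks of minimal weight norm, with $s\ge3$ and $\alpha<t+3$, we prove matching upper and lower bounds that give
$$\beta=\frac{\alpha}{D},\qquad D=\frac{s\,(t+3)}{s+3}.$$
The effective dimension $D$ is the same with and without weight sharing. It increases strictly with $s$ and never reaches $t+3$. A fully-connected network therefore escapes the curse of dimensionality, yet no choice of weight decay lets it match a local one. The bounds match in mean absolute error for every architecture. They also match in mean squared error for convolutional networks on large inputs, with constants independent of the input dimension. With noisy labels and $\alpha\ge1$, the best weight decay gives the mean-squared-error exponent $\alpha/(\alpha+D)$.

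## 1 Introduction

The test error of a learning algorithm often decays as a power $P^{-\beta}$ of the number $P$ of examples. For a generic function of $d$ variables, $\beta$ is of order $1/d$. Convolutional networks do far better on images, and one would like to know which of their properties is responsible.

Favero, Cagnetta and Wyart [1] made this question quantitative. Their target is a sum of Gaussian random fields of smoothness $\alpha$, each depending on a patch of $t$ consecutive coordinates. Their student is a kernel built from patches of $s\ge t$ coordinates. Using the replica method, they predicted $\beta=\alpha/s$, with or without weight sharing. In this picture only the locality of the student lifts the curse: a fully-connected student has $s=d$ and gains nothing from the structure of the target.

A kernel cannot change its filters, whereas a trained network can. Trained filters might shrink onto the $t$ relevant coordinates. The exponent would then be $\alpha/t$ for every $s$, and the architecture would be irrelevant to it. Alternatively, training might leave the exponent at $\alpha/s$.

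We show that for $s>t$ neither happens. A network penalised by weight decay has two ways to fit a detail of the target. It can learn the detail in $t$ dimensions, or it can memorise the detail's values on the training set in $s$ dimensions. The exponent is fixed by the resolution at which memorising becomes cheaper.

### 1.1 Our contributions

We study fully-connected, locally-connected and convolutional ReLU networks with one hidden layer, at minimisers of the weight-decay objective. All results are governed by
$$D=\frac{s(t+3)}{s+3}=t+3\,\frac{s-t}{s+3}.\tag{1}$$

- We prove that minimum-norm interpolation has exponent exactly $\alpha/D$ for the square of the mean absolute error (Theorem 4.1). Inputs are random, patches may overlap, and no universality assumption is made.
- The lower bound holds simultaneously for every strength of weight decay. Thus each enlargement of the filters strictly lowers the exponent, which nevertheless stays above $\alpha/(t+3)$.
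- For convolutional networks with at least $P^{1/s}$ nonoverlapping patches, we prove the same exponent for the mean squared error, uniformly in $d$ (Theorem 5.1).
- With noisy labels, we prove that the optimally tuned network has mean-squared-error exponent exactly $\alpha/(\alpha+D)$ (Theorem 6.1).

For noiseless labels at fixed $d$, our upper and lower bounds on the mean *squared* error differ by a factor $P^{1/s}$. We do not analyse the training dynamics.

### 1.2 Related work

The kernel analysis of [1] was extended to deep convolutional kernels in [2]. Petrini et al. [3] model feature learning by minimum-norm interpolation, as we do. For Gaussian fields of all the variables on a sphere, they argue heuristically that lazy and feature learning share their exponent when the target is rough. The case $t=s$ of our results is the analogue of that prediction on the cube.

Bach [4] proved that the variation norm adapts to targets depending on $t$ directions, with upper bounds whose exponent involves $t+3$ instead of $d$. This number is the limit of (1) as $s\to\infty$. For noisy data, Parhi and Nowak [5] and Yang and Zhou [6] proved nearly minimax rates over variation balls and Hölder classes. The Hölder result of [6] corresponds to the upper bound of Theorem 6.1 for $t=s=d$. The exponent $(s+3)/(2s)$ that appears below is that of the metric entropy of the variation ball [7]. Recent upper bounds for deep norm-constrained networks on compositional targets [8] leave matching lower bounds open.

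Ardeshir, Hsu and Sanford [9] showed that minimum-norm networks fit parities using many directions and generalise suboptimally. Our lower bounds share their principle, which is to compare the norm needed to fit the sample with the norm needed to approach the target. Other works separate the three architectures through the dependence of the sample size on $d$ [10, 11, 12]. To our knowledge, neither the dimension (1) nor matching exponents for $t<s$ have appeared before, even as a heuristic prediction.

## 2 Setup

**Teacher.** The inputs $x^1,\dots,x^P$ are independent and uniform on $[0,1]^d$, with coordinates indexed cyclically. Let $1\le t\le s\le d$. We write $\boldsymbol x_i$ for the patch of $s$ coordinates starting at $i$, and $\boldsymbol x_i^{(t)}$ for the patch of $t$ coordinates.

Let $g$ be a centred stationary Gaussian field on $\mathbb R^t$ with
$$\mathbb E\,g(z)g(z')=\int S(q)\,e^{iq\cdot(z-z')}dq,\qquad c\le (1+|q|)^{t+\alpha}S(q)\le C.\tag{2}$$
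Here $dq$ is either Lebesgue measure or counting measure on $2\pi\mathbb Z^t$. These choices cover the Laplacian teachers ($\alpha=1$) and the periodic teachers of [1], where $\alpha$ is called $\alpha_t$. **We assume $0<\alpha<t+3$ throughout.**

For a nonempty set $\mathcal T$ of positions, the target is
$$f^*(x)=|\mathcal T|^{-1/2}\sum_{j\in\mathcal T}g_j\big(\boldsymbol x_j^{(t)}\big).$$
The $g_j$ are independent copies of $g$ (local teacher) or all equal to $g$ (convolutional teacher). If $t=d$ we take $|\mathcal T|=1$. Until Section 6, the labels are $y_\mu=f^*(x^\mu)$.

**Students.** Let $\sigma$ be the ReLU, and write $\sigma_\theta(z)=\sigma(w\cdot z+b)$ for $\theta=(w,b)$. Let $\mathcal P$ be a set of $m$ positions, and put $\mathcal AG(x)=m^{-1/2}\sum_{i\in\mathcal P}G(\boldsymbol x_i)$.

**Definition 2.1** (networks). A locally-connected network (LCN) and a convolutional network (CNN) of width $H$ are
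$$f^{LCN}(x)=\sum_{h=1}^H\sum_{i\in\mathcal P}a_{h,i}\,\sigma_{\theta_{h,i}}(\boldsymbol x_i),\qquad f^{CNN}(x)=\sum_{h=1}^Ha_h\,\mathcal A\sigma_{\theta_h}(x).$$
A fully-connected network (FCN) is an LCN with $s=d$ and $m=1$.

We always assume that the student is compatible with the teacher, in the following sense.

- For an LCN, every teacher patch is contained in a student patch.
- For a CNN, the teacher is convolutional, $s\le d/2$, and $\mathcal T$ is the disjoint union of the translates $\mathcal P+o$ for $o$ in some $\mathcal O\subseteq\{0,\dots,s-t\}$.

Both the overlapping and the nonoverlapping arrangements of [1] are of this form.

**Training.** The *atoms* of a student are the functions $\sigma_\theta(\boldsymbol x_i)$ for an LCN and $\mathcal A\sigma_\theta$ for a CNN, with $|\theta|=1$. The norm $\|f\|_{\mathcal F}$ is the least total variation of a signed measure on atoms that represents $f$ on $[0,1]^d$. The space $\mathcal F$ consists of the functions of finite norm. Write $\langle u,v\rangle_P=P^{-1}\sum_\mu u_\mu v_\mu$, with norm $\|\cdot\|_P$, where functions are evaluated on the training inputs. The objective is
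$$J_\lambda(f)=\|f-y\|_P^2+\lambda\|f\|_{\mathcal F}.$$

This is ordinary weight decay [13, 4]. Indeed $\frac12(a^2+|\theta|^2)\ge|a||\theta|$, with equality after rescaling the neuron, and $P+1$ atoms suffice by Carathéodory's theorem.

**Definition 2.2** (solutions). Fix $K\ge1$. For $\lambda>0$, a *solution* is any $f\in\mathcal F$ with $J_\lambda(f)\le K\inf J_\lambda$. For $\lambda=0$, it is any interpolant whose norm is at most $K$ times the least possible. Solutions with $K=1$ are called *minimisers*.

In particular, any network of width $H>P$ whose weight-decay loss is within a factor $K$ of the optimum is a solution.

**Errors and conventions.** With $L^p$ norms taken over the input distribution, put
$$\epsilon(f)=\|f-f^*\|_2^2,\qquad \epsilon_1(f)=\|f-f^*\|_1^2\le\epsilon(f).$$
Constants $c,C>0$ may depend on the model and on $K$. They do not depend on $P$, on $\lambda$, or on the resolutions $k,\ell$ used below. We write $X\lesssim Y$ for $X\le C(\log P)^CY$, and $X\approx Y$ if also $Y\lesssim X$. "With high probability" (w.h.p.) means with probability tending to one as $P\to\infty$, over the teacher and the data.

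## 3 Costs of learning and memorising in local and convolutional networks

Our analysis rests on three estimates, proved in Appendix B. Define
$$\delta_k=k^{-\alpha/2},\qquad R_k=\delta_k\,k^{(t+3)/2},\qquad M=P^{(s+3)/(2s)}.$$

The first estimate says that resolving the teacher up to frequency $k$ costs $R_k$, whatever the student's filter size.

**Lemma 3.1** (cost of learning). *Let $k=k(P)$ be an integer with $\log P\le k\le P^2$. W.h.p.:*

*(a) there is $f_k\in\mathcal F$ with $\|f_k\|_{\mathcal F}\lesssim R_k$, $\ \|f^*-f_k\|_2\lesssim\delta_k$ and $\max_\mu|(f^*-f_k)(x^\mu)|\lesssim\delta_k$;*

*(b) if $\|f\|_{\mathcal F}\le R_k/\log P$, then $\|f+a-f^*\|_1\gtrsim\delta_k$ for every constant $a$.*

The second says that memorising labels of unit size costs at most $M$. This bound decreases as the filters grow.

**Lemma 3.2** (cost of memorising). *Let $s\ge3$. W.h.p., for every $v\in\mathbb R^P$ there is $f\in\mathcal F$ with $f(x^\mu)=v_\mu$ for all $\mu$ and $\|f\|_{\mathcal F}\lesssim M\max_\mu|v_\mu|$.*

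The third says that the same number $M$ controls how large a network can be away from the sample.

**Lemma 3.3** (from training to test inputs). *W.h.p., every $e\in\mathcal F$ satisfies*
$$\|e\|_1\lesssim\|e\|_P+\frac{\|e\|_{\mathcal F}}{M},\qquad\quad \|e\|_2\lesssim\|e\|_P+P^{1/(2s)}\,\frac{\|e\|_{\mathcal F}}M .$$

## 4 Asymptotic learning curves for minimum-norm interpolation

Learning the teacher up to frequency $k$ and memorising the remainder costs at most
$$\delta_k\big(k^{(t+3)/2}+P^{(s+3)/(2s)}\big),$$
up to logarithms. The two terms balance at $k=P^{1/D}$. Our main result shows that every solution is limited to this resolution, and that small weight decay attains it. Put
$$\beta=\frac\alpha D=\frac{\alpha}{s}\cdot\frac{s+3}{t+3},\qquad \lambda_P=\frac{P^{-\beta/2}}M .$$

**Theorem 4.1.** *Consider an FCN, LCN or CNN student with $s\ge3$, at fixed $d$. W.h.p. the following hold.*

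*(i) For every $\lambda\ge0$, every solution $f$ satisfies $\epsilon(f)\ge\epsilon_1(f)\gtrsim P^{-\beta}$.*

*(ii) For every $0\le\lambda\le\lambda_P$, every solution $f$ satisfies*
$$\epsilon_1(f)\approx P^{-\beta},\qquad \epsilon(f)\lesssim P^{-\beta+1/s},\qquad \|f\|_{\mathcal F}\approx P^{(t+3-\alpha)/(2D)} .$$

*Proof.* Let $k=\lceil P^{1/D}\rceil$. Up to constant factors, $\delta_k^2=P^{-\beta}$, $R_k=\delta_kM$ and $\lambda_PR_k=\delta_k^2$.

Add to $f_k$ the network of Lemma 3.2 that fits the residuals $(f^*-f_k)(x^\mu)$. The sum interpolates the labels and has norm $\lesssim R_k$. Comparing any solution $f$ with it gives
$$\|f\|_{\mathcal F}\lesssim R_k,\qquad \|f-f^*\|_P^2\lesssim\lambda R_k.\tag{3}$$

Let $k'=k\lceil\log P\rceil^A$ for an integer $A$. Since $\alpha<t+3$, the first bound in (3) implies $\|f\|_{\mathcal F}\le R_{k'}/\log P$ once $A$ is large enough. Lemma 3.1(b) then gives $\|f-f^*\|_1\gtrsim\delta_{k'}\gtrsim\delta_k$, which proves (i).

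Now let $\lambda\le\lambda_P$ and $e=f-f_k$. By (3) and Lemma 3.1(a), we have $\|e\|_P\lesssim\delta_k$ and $\|e\|_{\mathcal F}\lesssim\delta_kM$. Lemma 3.3 gives $\|e\|_1\lesssim\delta_k$ and $\|e\|_2\lesssim P^{1/(2s)}\delta_k$. Adding $\|f^*-f_k\|_2\lesssim\delta_k$ gives both upper bounds on the error.

Finally, let $k''=\lceil k/(\log P)^A\rceil$. If $\|f\|_{\mathcal F}\le R_{k''}/\log P$, then Lemma 3.1(b) gives $\|f-f^*\|_1\gtrsim\delta_{k''}$. For large $A$ this contradicts the upper bound just proved. Hence $\|f\|_{\mathcal F}\approx R_k$. ∎

For a Laplacian teacher with $t=3$, the exponents compare as follows.

| Student filter size $s$ | 3 | 5 | 9 | $\to\infty$ |
|---|---|---|---|---|
| Kernel regime, predicted in [1] | $1/3$ | $1/5$ | $1/9$ | $0$ |
| Trained filters, Theorem 4.1 | $1/3$ | $4/15$ | $2/9$ | $1/6$ |

Training the filters multiplies the exponent by $(s+3)/(t+3)$. Weight sharing does not enter the formula. The estimate of the norm also shows that weight decay does not turn a fully-connected network into a local one.

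**Corollary 4.2.** *Let $\max(t,3)\le s'<d$. W.h.p., no interpolating FCN of minimal weight norm has each of its filters supported on a window of $s'$ consecutive coordinates.*

*Proof.* Such a network would be an interpolating LCN with filter size $s'$ and all $d$ positions, at the same cost. Since $D$ increases strictly with the filter size, Theorem 4.1(ii) shows that this cost exceeds the FCN minimum by a positive power of $P$. ∎

## 5 Asymptotic learning curves on large inputs

The factor $P^{1/s}$ in the mean squared error comes from Lemma 3.3, which must allow for a tall, narrow spike between training points. A CNN on a large input evaluates its filters on many patches per example, and this removes the loss.

**Theorem 5.1.** *Fix $s\ge t\ge1$ and $\mathcal O$. Consider a CNN with $m$ nonoverlapping patches, where $m=m(P)\ge P^{1/s}$ is otherwise arbitrary. W.h.p., every solution for every $\lambda\ge0$ satisfies $\epsilon(f)\gtrsim P^{-\beta}$, and every solution for $0\le\lambda\le\lambda_P$ satisfies*
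$$\epsilon(f)\approx P^{-\beta},\qquad\beta=\frac\alpha s\cdot\frac{s+3}{t+3}.$$
*The constants, the powers of $\log P$ and the bound on the failure probability do not depend on $m$ or $d$.*

When the patches tile the input, the hypothesis reads $P\le(d/s)^s$. The theorem is proved in Appendix C.

## 6 Asymptotics of learning curves with noisy labels

We return to fixed $d$ and take $y_\mu=f^*(x^\mu)+\xi_\mu$, with independent standard Gaussian $\xi_\mu$. Any other fixed noise variance reduces to this case by rescaling.

**Theorem 6.1.** *Consider an FCN, LCN or CNN student with $s\ge3$, and let $1\le\alpha<t+3$. W.h.p., every minimiser for every $\lambda\ge0$ satisfies*
$$\epsilon(f)\ge\epsilon_1(f)\gtrsim P^{-\alpha/(\alpha+D)}.$$
*There is a deterministic choice $\lambda=\lambda(P)$ for which, w.h.p., every minimiser satisfies $\epsilon(f)\lesssim P^{-\alpha/(\alpha+D)}$.*

The classical nonparametric exponent for a function of $t$ variables with $\alpha/2$ derivatives is $\alpha/(\alpha+t)$. The network attains it exactly when $s=t$. For $s>t$ it falls short, even if $\lambda$ is chosen with access to the test error.

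The proof is in Appendix D. Its lower bound is a dichotomy: a minimiser of small norm cannot approximate the teacher, and a minimiser of large norm must have spent that norm on the noise.

## 7 Conclusions and future work

Once filters are trained, a local architecture is no longer needed to escape the curse of dimensionality, since oversized filters cost fewer than three dimensions. It is still needed for the best exponent, because larger filters make memorising cheaper without making learning cheaper. The conclusion of [1] that locality affects the exponent, while weight sharing does not, therefore persists beyond kernels, with $D$ in place of $s$.

Several questions remain open. At fixed $d$ we have not closed the factor $P^{1/s}$ in the noiseless mean squared error, and Lemma 3.2 requires $s\ge3$. For $\alpha\ge t+3$ our lower bound does not apply. It would also be valuable to know whether depth, or the implicit bias of gradient descent without weight decay, lowers the effective dimension towards $t$.

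---

# Supplementary Material

## A Probabilistic and analytic tools

We use symmetrisation, contraction, Dudley's bound and the inequalities of Hoeffding, Azuma and Efron–Stein in their standard forms [14]. We also use four cited results.

**(T1)** [14, Ch. 2] Let the $\xi_\mu$ be independent standard Gaussian or Rademacher variables, independent of the inputs. If $v_1,\dots,v_n$ satisfy $\|v_j\|_2\le V$ and $\|v_j\|_\infty\le B$, then
$$\mathbb E\max_j|\langle\xi,v_j\rangle_P|\le CV\sqrt{\log(2n)/P}+CB\log(2n)/P.$$

**(T2)** [15] Let $X_i$ be independent centred Euclidean vectors with $|X_i|\le B$ and $\sum_i\mathbb E|X_i|^2\le V^2$. With probability at least $1-2e^{-u}$, all partial sums have norm at most $C(V\sqrt u+Bu)$.

**(T3)** [16] Independent random vectors $X_i\in\mathbb R^n$ satisfy, in operator norm,
$$\mathbb E\Big\|\sum_iX_iX_i^\top\Big\|\le C\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+C\log(2n)\,\mathbb E\max_i|X_i|^2.$$

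**(T4)** [17, Theorem 1, for the square loss] Let $\mathcal H$ be a class of functions bounded by $B$, whose Rademacher complexity on every set of $P$ points is at most $\mathcal R$. With probability at least $1-1/P$, every $e\in\mathcal H$ satisfies
$$\|e\|_2^2\le2\|e\|_P^2+C\mathcal R^2\log^3P+CB^2\log P/P.$$

For $G$ on $[0,1]^u$, let $\|G\|_{\mathcal V}$ be the least total variation of a measure $\nu$ on $\{|\theta|=1\}$ with $G=\int\sigma_\theta\,d\nu$. The following embedding is known [4, 18], and we recall its proof.

**Lemma A.1.** *For real $G\in C_c^\infty(\mathbb R^u)$, we have $\|G\|_{\mathcal V}\le C\|G\|_{H^{(u+3)/2}}$.*

*Proof.* Fourier inversion in polar coordinates gives $G(z)=\int_{|w|=1}\phi_w(w\cdot z)\,dw$, where
$$\phi_w(y)=(2\pi)^{-u}\,\mathrm{Re}\int_0^\infty\widehat G(rw)e^{iry}r^{u-1}dr.$$
By Plancherel's theorem, $\int\|\phi_w''\|_{L^2(\mathbb R)}^2dw\le C\int|q|^{u+3}|\widehat G|^2$. By Cauchy–Schwarz,
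$$\int\big(\|\phi_w\|_\infty+\|\phi_w'\|_\infty\big)dw\le C\int(1+|q|)|\widehat G|\le C\|G\|_{H^{(u+3)/2}}.$$
For $|y|\le y_0=\sqrt u$, Taylor's formula reads
$$\phi_w(y)=\phi_w(-y_0)\sigma(1)+\phi_w'(-y_0)\sigma(y+y_0)+\int_{-y_0}^{y_0}\phi_w''(b)\sigma(y-b)\,db.$$
Integrating over $w$ and normalising the neurons proves the claim. ∎

Suppose $G=\sum_jc_j\chi((z-z_j)/r_j)$, with a fixed $\chi\in C_c^\infty$, disjoint supports, and $r/2\le r_j\le r\le1$. Then $\|G\|_{H^n}\le Cr^{u/2-n}|c|_2$ for integers $n\ge0$. Since $\|G\|_{H^{(u+3)/2}}^2\le\|G\|_{H^0}\|G\|_{H^{u+3}}$, Lemma A.1 gives
$$\|G\|_{\mathcal V}\le Cr^{-3/2}|c|_2.\tag{S1}$$

**Grid bumps.** Let $N=t+2$, so that $2N\ge t+\alpha$. Fix a function $\varphi$ with $\int\varphi^2=1$ that is the $N$-th derivative of an element of $C_c^\infty(0,1)$. Divide $[0,1]^u$ into $\ell^u$ cubes of side $1/\ell$. For the cube $Q$ with lower corner $z_Q$, set
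$$\psi_Q(z)=\prod_{j=1}^u\varphi\big(\ell(z-z_Q)_j\big).$$
These bumps are bounded, have disjoint supports, and satisfy $\int\psi_Q^2=\ell^{-u}$. They are orthogonal to affine functions and integrate to zero in each coordinate separately.

## B Proofs of the lemmas of Section 3

### Proof of Lemma 3.1

**(a)** Let $g^{\le k}$ be the part of the spectral representation of $g$ with $|q|\le k$. It is smooth, and (2) gives $\mathbb E(g-g^{\le k})(z)^2\le C\delta_k^2$ for every $z$. Take $\chi\in C_c^\infty(\mathbb R^t)$ equal to one on the unit cube. Then
$$\mathbb E\|\chi g^{\le k}\|_{H^{(t+3)/2}}^2=\int_{|q|\le k}S(q)\,\|\chi e^{iq\cdot}\|^2_{H^{(t+3)/2}}\,dq\le C\int_{|q|\le k}(1+|q|)^{3-\alpha}dq\le CR_k^2.$$

Define $f_k$ by replacing each $g_j$ in $f^*$ with $g_j^{\le k}$. A neuron on a teacher patch is a neuron on a student patch, padded with zeros. So compatibility, Lemma A.1 and Markov's inequality give $\|f_k\|_{\mathcal F}\lesssim R_k$ w.h.p.

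For each $x$, the difference $(f^*-f_k)(x)$ is a centred Gaussian of variance at most $C\delta_k^2$. Markov's inequality bounds its $L^2$ norm, and a union bound controls its values at the training inputs.

**(b)** We construct a test function that correlates with the teacher and is nearly orthogonal to every neuron. Fix $j\in\mathcal T$. Take the grid bumps with $u=t$ and $\ell=k$, and set
$$\zeta_Q=k^t\delta_k^{-1}\int g_j\psi_Q.$$
We claim that
$$\mathrm{Cov}(\zeta)\preceq CI,\qquad\mathbb E\zeta_Q^2\ge c.\tag{S2}$$

A combination $F=\sum_Qc_Q\psi_Q$ can be written as $k^{-N}\partial_1^N\Phi$, with $\Phi$ supported in the open unit cube and $\|F\|_2^2+\|\Phi\|_2^2\le Ck^{-t}|c|_2^2$. Also, $S(q)\min\{1,(|q|/k)^{2N}\}\le Ck^{-t-\alpha}$. Plancherel's identity holds for both choices of $dq$, so
$$\mathbb E\Big(\int g_jF\Big)^2=\int S|\widehat F|^2dq\le Ck^{-t-\alpha}\big(\|F\|_2^2+\|\Phi\|_2^2\big)\le Ck^{-2t}\delta_k^2|c|_2^2.$$
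This is the first claim. For the second, note that $\|\nabla\psi_Q\|_2\le Ck\|\psi_Q\|_2$. Half of the mass of $|\widehat\psi_Q|^2$ therefore lies in a ball $|q|\le C'k$, where $S\ge ck^{-t-\alpha}$. This proves (S2).

By (S2), $\sum_Q\zeta_Q^2$ has mean at least $ck^t$ and variance at most $Ck^t$. Hence, w.h.p., the function $\Psi=\sum_Q\zeta_Q\psi_Q$ satisfies
$$\int g_j\Psi=\delta_kk^{-t}\sum_Q\zeta_Q^2\ge c\delta_k,\qquad\|\Psi\|_\infty\le C\sqrt{\log P}.\tag{S3}$$

Now let $|w|\le1$ and $b\in\mathbb R$. The integral $\int\sigma(w\cdot z+b)\psi_Q$ vanishes unless the kink of the neuron cuts $Q$. At most $Ck^{t-1}$ cubes are cut, and on each the integral is at most $Ck^{-t-1}$ in absolute value. By (S2), $\int\sigma(w\cdot z+b)\Psi$ is thus a centred Gaussian of variance at most $Ck^{-t-3}$.

This integral vanishes for $|b|>\sqrt t$, and it is $C\|\Psi\|_\infty$-Lipschitz in $(w,b)$. A union bound over a net of mesh $k^{-(t+3)/2}$ gives, w.h.p.,
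$$\sup_{|w|\le1,\ b}\Big|\int\sigma(w\cdot z+b)\Psi(z)\,dz\Big|\le Ck^{-(t+3)/2}\sqrt{\log P}.\tag{S4}$$

Regard $\Psi$ as the function $\Psi(\boldsymbol x_j^{(t)})$ of $x$. It is orthogonal to constants. It is also orthogonal to the other terms of $f^*$, because each of them misses a coordinate of patch $j$. Thus $\int f^*\Psi\ge c\delta_k$.

Once the coordinates outside patch $j$ are frozen, every student neuron has the form in (S4). Hence, if $\|f\|_{\mathcal F}\le R_k/\log P$,
$$\Big|\int f\Psi\Big|\le C\|f\|_{\mathcal F}\,k^{-(t+3)/2}\sqrt{\log P}\le\frac{C\delta_k}{\sqrt{\log P}}.$$
Subtracting, and dividing by $\|\Psi\|_\infty$, we obtain $\|f+a-f^*\|_1\ge c\delta_k/\sqrt{\log P}$. ∎

### Proof of Lemma 3.2

As in [19], we use bumps whose radii are nearest-neighbour distances. Fix $i_0\in\mathcal P$ and put $z_\mu=\boldsymbol x_{i_0}^\mu$. Consider the cloud formed by the $P$ points $z_\mu$ for an LCN, or by all $mP$ training patches for a CNN. Let $r_\mu$ be the distance from $z_\mu$ to the rest of the cloud, capped at $1$. Then
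$$\mathbb P(r_\mu\le r)\le CPr^s.\tag{S5}$$

For patches of different inputs, this follows from independence. For two patches of the same input in a CNN, it suffices that the linear map $x\mapsto\boldsymbol x_{i_0}-\boldsymbol x_i$ has rank $s$, since its image then has a bounded density. A linear relation among its components would be a vector on $\mathbb Z_d$, supported on $s$ consecutive sites and invariant under a nontrivial shift. Such a vector has a period at most $d/2$ and vanishes on $d-s\ge d/2$ consecutive sites. It is therefore zero.

Let $\chi$ be smooth, supported in the open ball of radius $1/2$, with $\chi(0)=1$. Set
$$G(z)=\sum_\mu v_\mu\,\chi\big((z-z_\mu)/r_\mu\big).$$
The supports are disjoint, $G(z_\mu)=v_\mu$, and $G$ vanishes on the rest of the cloud. Thus $G(\boldsymbol x_{i_0})$ for an LCN, or $\sqrt m\,\mathcal AG$ for a CNN, interpolates $v$.

Let $n_j$ count the $\mu$ with $2^{-j-1}<r_\mu\le2^{-j}$. By (S5), w.h.p. every $r_\mu$ exceeds $1/P$. Applying (S1) to each group then gives
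$$\|G\|_{\mathcal V}\le C\max_\mu|v_\mu|\sum_{0\le j\le\log_2P}\big(n_j2^{3j}\big)^{1/2}.$$
Since $s\ge3$, (S5) yields
$$\mathbb E\,n_j2^{3j}\le CP\min\{1,P2^{-js}\}\,2^{3j}\le CP^{1+3/s}=CM^2.$$
Markov's inequality completes the proof. ∎

### Proof of Lemma 3.3

**A two-scale decomposition.** Fix an integer $1\le\ell\le P$ and put $\gamma_\ell=\sqrt{\ell^s/P}$. Let $\Pi$ be the orthogonal projection onto functions that are affine in each coordinate on each grid cube of side $1/\ell$. It is a tensor product of one-dimensional projections. So it is bounded on $L^\infty$ uniformly in $\ell$, and it maps functions of a patch to functions of the same patch.

For each position $i\in\mathcal P$ and each grid cube $Q\subset[0,1]^s$, take the $2^s$ rescaled tensor Legendre polynomials on $Q$, evaluated at $\boldsymbol x_i$ and extended by zero. Call these functions $p_\rho$, normalised by $\|p_\rho\|_2^2=\ell^{-s}$. They satisfy $\sum_\rho p_\rho(x)^2\le C$.

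Let $e\in\mathcal F$, and let $E_j$ denote averaging over coordinate $j$. Then $e=\sum_Ue_U$, where
$$e_U=\prod_{j\in U}(1-E_j)\prod_{j\notin U}E_j\,e,$$
and $e_U=0$ unless $U$ lies in a student patch. Assigning each such $U$ to one patch gives $e=\sum_ie_i(\boldsymbol x_i)$, with $\|e_i\|_p\le C\|e\|_p$ for $p=1,2$. Project each $e_i$, and represent $e$ by an optimal measure $\nu$ on atoms $\omega$. This gives
$$e=\sum_\rho c_\rho p_\rho+\int r_\omega\,d\nu(\omega),\qquad|c|_1\le C\ell^s\|e\|_1,\qquad|c|_2\le C\ell^{s/2}\|e\|_2,\tag{S6}$$
where $r_\omega=\omega-\Pi\omega$ and $\nu$ has total variation $\|e\|_{\mathcal F}$.

A neuron equals its projection except on the cubes cut by its kink. These have total volume at most $C/\ell$, and on each of them the neuron varies by at most $C/\ell$. Therefore
$$\|r_\omega\|_\infty\le C\ell^{-1},\qquad\|r_\omega\|_2\le C\ell^{-3/2}.\tag{S7}$$
Moreover $r_\omega$ is $C$-Lipschitz in $\theta$ for the sup norm. So the $r_\omega$ have a $P^{-2}$-net of size $P^C$ in that norm.

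Apply (T1) to the $p_\rho$ and to this net, using $(\ell P)^{-1}\le\ell^{-3/2}P^{-1/2}$. For Gaussian or Rademacher $\xi$, we obtain a random variable $Z_\ell$ with $\mathbb EZ_\ell\lesssim1$ such that every $e\in\mathcal F$ satisfies
$$|\langle\xi,e\rangle_P|\le Z_\ell\Big[(\gamma_\ell+\gamma_\ell^2)\|e\|_1+\gamma_\ell\,\ell^{-(s+3)/2}\|e\|_{\mathcal F}\Big].\tag{S8}$$

**The first inequality.** Take $\ell=\lfloor(P/\log^AP)^{1/s}\rfloor$ with $A$ large, and let
$$\mathcal H_1=\{e:\|e\|_1+\ell^{-(s+3)/2}\|e\|_{\mathcal F}\le1\}.$$
By symmetrisation, contraction and (S8),
$$\mathbb E\sup_{e\in\mathcal H_1}\Big(\|e\|_1-\frac1P\sum_\mu|e(x^\mu)|\Big)\le C\gamma_\ell\,\mathbb EZ_\ell=o(1).$$
W.h.p. the supremum is at most $1/2$. By homogeneity, every $e\in\mathcal F$ then satisfies
$$\|e\|_1\le\|e\|_P+\tfrac12\|e\|_1+\tfrac12\ell^{-(s+3)/2}\|e\|_{\mathcal F}.$$
Since $\ell^{(s+3)/2}\approx M$, this is the first claim.

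**The second inequality.** With the same $\ell$, let
$$\mathcal H_2=\{e:\|e\|_2+\ell^{-(s+2)/2}\|e\|_{\mathcal F}\le1\}.$$
For $e\in\mathcal H_2$, the first term of (S6) is a linear form of norm at most $C\ell^{s/2}$ in the bounded vector $(p_\rho(x))_\rho$. The second lies in $\ell^{(s+2)/2}$ times the closed absolutely convex hull of the $r_\omega$.

By (S7) and the net, $\mathcal H_2$ is bounded by $C\ell^{s/2}$ and has Rademacher complexity $\lesssim\gamma_\ell$ on any $P$ points. For large $A$, (T4) gives $\|e\|_2\le\sqrt2\|e\|_P+\frac12$ on $\mathcal H_2$, w.h.p. Homogeneity concludes the proof, because $\ell^{(s+2)/2}\approx MP^{-1/(2s)}$. ∎

## C Proof of Theorem 5.1

In this appendix no constant depends on $m$ or $d$. We establish $L^2$ versions of the three lemmas. The patches are independent, so
$$\mathrm{Var}(\mathcal AG)=\mathrm{Var}(G).\tag{S9}$$
Each $f\in\mathcal F$ can be written as $\mathcal AG$ with $\|G\|_{\mathcal V}=\|f\|_{\mathcal F}$. Also $f^*=\mathcal AG^*$, where $G^*$ is a convolutional teacher on $[0,1]^s$ with patch offsets $\mathcal O$.

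**Step 1: learning.** Apply Lemma 3.1 to $G^*$, with an FCN student in dimension $s$, and let $G_k$ be the approximant. Put
$$f_k=\mathcal A\Big(G_k+\int(G^*-G_k)\Big).$$
By (S9), and Markov's inequality over the inputs, w.h.p.
$$\|f_k\|_{\mathcal F}\lesssim R_k,\qquad\|f^*-f_k\|_2+\|f^*-f_k\|_P\lesssim\delta_k.$$
If $f=\mathcal AG$ has $\|G\|_{\mathcal V}\le R_k/\log P$, then (S9) and Lemma 3.1(b) give
$$\|f-f^*\|_2\ge\min_a\|G+a-G^*\|_2\gtrsim\delta_k.$$

**Step 2: memorising.** We show that, w.h.p., every $v\in\mathbb R^P$ has an interpolant of norm $\lesssim M\|v\|_P$.

Take the grid bumps on $[0,1]^s$ with $\ell=\lceil(P\log^AP)^{1/s}\rceil$, and put $n=\ell^s$. Let $\psi(z)=(\psi_Q(z))_Q\in\mathbb R^n$, and define
$$X_\mu=m^{-1/2}\sum_i\psi(\boldsymbol x_i^\mu).$$
These vectors are independent and centred, with covariance $I/n$. We show that their Gram matrix $\Gamma$ satisfies $\Gamma\succeq I/2$ w.h.p. The powers of $\log P$ in this argument do not depend on $A$.

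*Diagonal entries.* Number the patches $1,\dots,m$, and let $Y_i$ be the partial sums of $X_\mu$. Then
$$|X_\mu|^2=\frac1m\sum_i|\psi(\boldsymbol x^\mu_i)|^2+\frac2{\sqrt m}\sum_iY_{i-1}\cdot\psi(\boldsymbol x^\mu_i).$$
By Hoeffding's inequality, the first sum is $1+o(1)$ with probability at least $1-P^{-2}$.

Applying (T2) to each coordinate gives, with the same probability, $\max_i|Y_i|_\infty\le\eta$ for a deterministic $\eta\lesssim n^{-1/2}+m^{-1/2}$. Stop the second sum when this bound first fails. Since $\psi(z)$ has at most one nonzero entry, the stopped sum is a martingale with increments at most $C\eta/\sqrt m$. Azuma's inequality bounds it by $C\eta\sqrt{\log P}=o(1)$, with probability at least $1-P^{-2}$. A union bound gives $\max_\mu|\Gamma_{\mu\mu}-1|=o(1)$ w.h.p.

*Off-diagonal entries.* We decouple as in [20]. The off-diagonal part $\Gamma^\circ$ is four times the average, over subsets $B\subseteq\{1,\dots,P\}$, of the block $\Gamma_{B,B^c}$ padded with zeros.

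Fix $B$, and let $W$ have columns $X_\mu$ for $\mu\in B$. By (T2), $\mathbb E\max_\mu|X_\mu|^2\lesssim1$. So (T3) gives $\mathbb E\|W\|^2\lesssim1$.

Condition on $W$ and take $\mu\notin B$. The vector $W^\top X_\mu$ is a sum of independent centred terms of norm at most $C\|W\|/\sqrt m$, with total variance at most $P\|W\|^2/n$. By (T2),
$$\mathbb E\Big[\max_{\mu\notin B}|W^\top X_\mu|^2\,\Big|\,W\Big]\lesssim\|W\|^2\Big(\frac Pn+\frac1m\Big).$$
The covariances of these vectors sum to a matrix of norm at most $P\|W\|^2/n$. Hence (T3) gives $\mathbb E\|\Gamma_{B,B^c}\|^2\lesssim P/n+1/m$. For large $A$ we obtain $\mathbb E\|\Gamma^\circ\|=o(1)$, and so $\Gamma\succeq I/2$ w.h.p.

*The interpolant.* Given $v$, put $c=\sum_\mu(\Gamma^{-1}v)_\mu X_\mu$. Then $\mathcal A\sum_Qc_Q\psi_Q$ interpolates $v$, and $|c|_2^2=v^\top\Gamma^{-1}v\le2P\|v\|_P^2$. By (S1), its norm is at most $C\ell^{3/2}|c|_2\lesssim M\|v\|_P$.

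**Step 3: from training to test inputs.** We show that, w.h.p., every $e\in\mathcal F$ satisfies
$$\|e\|_2\lesssim\|e\|_P+\|e\|_{\mathcal F}/M.\tag{S10}$$

Now take $\ell=\lfloor(P/\log^AP)^{1/s}\rfloor$, so that $\ell\le m$. Let
$$\mathcal H=\{e:\|e\|_2+\ell^{-(s+3)/2}\|e\|_{\mathcal F}\le1\}.$$
Use $\Pi$, $p_\rho$ and $r_\theta=\sigma_\theta-\Pi\sigma_\theta$ on the single cube $[0,1]^s$. Put $\bar p_\rho=p_\rho-\int p_\rho$, and note that $\int r_\theta=0$. For $e=\mathcal AG\in\mathcal H$, projecting $G-\int G$ and using (S9) gives
$$e=\int e+\sum_\rho c_\rho\,\mathcal A\bar p_\rho+\int\mathcal Ar_\theta\,d\nu(\theta).\tag{S11}$$
Here $|\int e|\le1$, $|c|_2\le\ell^{s/2}$, and $\nu$ has total variation at most $\ell^{(s+3)/2}$.

Fix a $P^{-3}$-net of $\{|\theta|=1\}$ of size $P^C$, and let $\theta'$ denote a net point nearest to $\theta$. There is a set $\Omega$ of inputs, of probability at least $1-P^{-10}$, on which
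$$\sum_\rho(\mathcal A\bar p_\rho)^2\lesssim1,\qquad\max_{\theta'}|\mathcal Ar_{\theta'}|\lesssim\ell^{-3/2},\qquad\sup_\theta|\mathcal Ar_\theta-\mathcal Ar_{\theta'}|\le P^{-2}.$$

- The first bound is (T2).
- The second follows from (T2) and (S7), because $\ell^{-1}m^{-1/2}\le\ell^{-3/2}$. This is where $m\ge P^{1/s}$ removes the loss in Lemma 3.3.
- For the third, Hoeffding's inequality shows that the increments of $\theta\mapsto\mathcal Ar_\theta$ are sub-Gaussian with respect to $C$ times the Euclidean distance. Apply Dudley's tail bound on the ball around each net point, and take a union bound.

By (S11), the class $\{e\mathbf 1_\Omega:e\in\mathcal H\}$ is bounded by a quantity $\lesssim\ell^{s/2}$. Its Rademacher complexity on any $P$ points is $\lesssim\gamma_\ell$. For large $A$, (T4) gives w.h.p.
$$\|e\mathbf 1_\Omega\|_2^2\le2\|e\|_P^2+o(1)\qquad\text{for all }e\in\mathcal H.$$

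Independence of the patches also gives $\|e\|_4\le1+C\|G\|_\infty\le CP^2$. Hence $\|e\mathbf 1_{\Omega^c}\|_2\le CP^2P^{-10/4}=o(1)$. Therefore $\|e\|_2\le\sqrt2\|e\|_P+\frac12$ on $\mathcal H$, and (S10) follows by homogeneity.

**Conclusion.** Take $k=\lceil P^{1/D}\rceil$. Steps 1 and 2 give an interpolant of norm $\lesssim R_k$, so (3) holds for all solutions. Step 1 at resolution $k\lceil\log P\rceil^A$, with $A$ large, gives the lower bound. For $\lambda\le\lambda_P$, applying (S10) to $f-f_k$ gives $\|f-f^*\|_2\lesssim\delta_k$. ∎

## D Proof of Theorem 6.1

Let $k=\lceil P^{1/(\alpha+D)}\rceil$, $\delta=\delta_k$ and $\ell_0=\lceil k^{D/s}\rceil$. Up to constant factors,
$$\delta^2=P^{-\alpha/(\alpha+D)},\qquad\gamma_{\ell_0}=\delta,\qquad R_k=\delta\,\ell_0^{(s+3)/2}=\delta^{(2s+3)/s}M.$$
By Markov's inequality and a union bound, w.h.p. (S8) holds with $Z_\ell\lesssim1$ for $\ell=\ell_0$ and for all powers of two $\ell\le P$.

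Put $\Delta=f^*-f_k$, so that $\|\Delta\|_2+\|\Delta\|_P\lesssim\delta$. Passing from $f_k$ to $f_k+v$ changes the training loss by
$$\mathcal L(v)=\|v\|_P^2-2\langle\xi+\Delta,v\rangle_P.$$
For a minimiser $f$, write $e=f-f_k$.

**Upper bound.** Combine (S8) at $\ell_0$ with the first inequality of Lemma 3.3. For some deterministic $L=(\log P)^C$, every $v\in\mathcal F$ satisfies
$$2\langle\xi+\Delta,v\rangle_P\le L\delta\big(\|v\|_P+\ell_0^{-(s+3)/2}\|v\|_{\mathcal F}\big).$$
Choose $\lambda=2L\delta\,\ell_0^{-(s+3)/2}$. Then $J_\lambda(f)\le J_\lambda(f_k)$ implies
$$\|e\|_P^2+\tfrac\lambda2\|e\|_{\mathcal F}\le L\delta\|e\|_P+2\lambda\|f_k\|_{\mathcal F}.$$
The last term is $\lesssim\delta^2$. Hence $\|e\|_P\lesssim\delta$ and $\|e\|_{\mathcal F}\lesssim R_k$.

The second inequality of Lemma 3.3 now gives
$$\|e\|_2\lesssim\delta\big(1+\ell_0^{(s+3)/2}P^{-(s+2)/(2s)}\big).$$
The bracket is bounded when $D\le\alpha(s+2)$. This holds because $D\le s$ and $\alpha\ge1$. Thus $\epsilon(f)\lesssim\delta^2$.

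**Networks that fit the noise.** We claim that, w.h.p., for every power of two $\ell$ with $\log P\le\ell\le P^{1/s}$ there is $u_\ell\in\mathcal F$ with
$$\|u_\ell\|_\infty\le1,\qquad\|u_\ell\|_{\mathcal F}\le C\ell^{(s+3)/2},\qquad\langle\xi,u_\ell\rangle_P\ge c\gamma_\ell.\tag{S12}$$

Take the $n=\ell^s$ grid bumps on $[0,1]^s$. Set $F_Q=\psi_Q(\boldsymbol x_{i_0})$ for an LCN, with $i_0\in\mathcal P$ fixed, and $F_Q=\mathcal A\psi_Q$ for a CNN. Then $\sum_Q|F_Q|\le C$. Bumps at different positions of a CNN are orthogonal, so $\|F_Q\|_2^2=1/n$ in both cases.

The variable $T_Q=\sum_\mu\xi_\mu F_Q(x^\mu)$ has second moment $P/n\ge1$ and fourth moment at most $C(P/n)^2$. By Hölder's inequality, $\mathbb E|T_Q|\ge c\sqrt{P/n}$. The Efron–Stein inequality gives $\mathrm{Var}\sum_Q|T_Q|\le CP$. Therefore $\sum_Q|T_Q|\ge c\sqrt{nP}$ with probability at least $1-C/n$, and these failure probabilities sum to $o(1)$. By (S1), a small constant multiple of $\sum_Q\mathrm{sign}(T_Q)F_Q$ satisfies (S12).

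**Lower bound.** Let $f$ be a minimiser for any $\lambda\ge0$, and put $R=\|f\|_{\mathcal F}$. W.h.p. $\max_\mu|y_\mu|\lesssim1$, so comparison with the interpolant of Lemma 3.2 gives $R\lesssim M$. Fix a large constant $A$.

*Case 1: $R\le R_k(\log P)^A$.* Apply Lemma 3.1(b) at resolution $k\lceil\log P\rceil^{A'}$, with $A'$ large in terms of $A$. This gives $\|f-f^*\|_1\gtrsim\delta$.

*Case 2: $R>R_k(\log P)^A$.* In this case the logarithms hidden in $\lesssim$ will not depend on $A$. Let $\ell$ be the largest power of two with $\ell^s\le P$ and $\gamma_\ell\,\ell^{(s+3)/2}\le R$. Write $\gamma=\gamma_\ell\le1$, and note that $\gamma\,\ell^{(s+3)/2}=\gamma^{(2s+3)/s}M$. The maximality of $\ell$ and the bound $R\lesssim M$ give
$$R\lesssim\gamma\,\ell^{(s+3)/2},\qquad\gamma\ge c\,\delta(\log P)^{A/3}.\tag{S13}$$
In particular $\ell\ge\ell_0$, so (S12) applies. For large $A$, we also have $\|f_k\|_{\mathcal F}\le R/2$ and $\|\Delta\|_P=o(\gamma)$.

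For a small constant $\tau>0$, the network $f_k+\tau\gamma u_\ell$ has norm at most $R$. Since $f$ is a minimiser, its training loss is at most that of this network. By (S12),
$$\mathcal L(e)\le\mathcal L(\tau\gamma u_\ell)\le\tau^2\gamma^2-2c\tau\gamma^2+2\tau\gamma\|\Delta\|_P\le-c'\gamma^2.$$
On the other hand, $\mathcal L(e)\ge-\|\Delta\|_P^2-2\langle\xi,e\rangle_P$. Hence
$$\langle\xi,e\rangle_P\ge c''\gamma^2.$$

Apply (S8) at the finer resolution $\Lambda\ell$, where $\Lambda$ is a power of two. Using $\|e\|_{\mathcal F}\le2R$ and (S13), we get
$$\gamma^2\lesssim\Lambda^s\gamma\,\|e\|_1+\Lambda^{-3/2}\gamma^2.$$
Take $\Lambda$ of the order of a large power of $\log P$, independent of $A$, so that the last term is absorbed into the left side. Then $\|e\|_1\gtrsim\gamma$. By (S13), for $A$ large enough,
$$\|f-f^*\|_1\ge\|e\|_1-\|\Delta\|_2\ge\delta.$$

In both cases $\epsilon_1(f)\gtrsim\delta^2$. The events used do not depend on $\lambda$, so the bound holds for all $\lambda\ge0$ simultaneously. ∎
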